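# Buffered and Reduced Multidimensional Distribution Functions on Arbitrary Probability Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

On an atomless probability space, buffered CDF (bCDF) and reduced CDF (rCDF) of an integrable random vector $\mathbf X$ are known to be the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\le\mathbf x]$ and the maximal Schur-concave lower bound of $\mathbb P[\mathbf X<\mathbf x]$, respectively. This work removes the assumption that the space is atomless and determines both extremal bounds on every probability space. Let $p_1\ge p_2\ge\dots$ be the probabilities of the atoms and let $r_k=1-p_1-\dots-p_k$. In dimension $n$, rCDF differs from the maximal lower bound by at most $\sup_k[\min\{1,np_k\}-r_k]^+$. This is the exact worst-case error whenever the space is not a finite union of atoms. On a nontrivial space, bCDF and rCDF are extremal for all vectors and thresholds if and only if $p_k\le r_k$ and $np_k\le r_k$ for all $k$, respectively. For $N$ equally likely scenarios, the worst-case error of rCDF is exactly $\min\{n,\lfloor N/2\rfloor\}/N$, and one minus rCDF is at most twice the corresponding minimal bound in every dimension. The bounds are also extended from orthants to Borel sets, for which the best factor valid for all $N$ lies between $n+1$ and $n+17$.

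**Keywords** Buffered probability of exceedance · Cumulative distribution function · Convex order · Schur convexity · Atoms · Integrality gap

## 1 Introduction

Reliability requirements for a system with several uncertain characteristics are usually stated through a multivariate cumulative distribution function (CDF). For instance, a designer may limit the chance that all backup generators fall short at once, and a rating agency may limit the chance that losses exceed a threshold in at least one period. Such probabilities can increase when outcomes are averaged, although averaging reduces volatility. It is therefore natural to replace them by their smallest upper bounds that are *Schur-convex*, i.e., monotone in convex order.

For a random variable (r.v.), the resulting bounds are given by *buffered probability of exceedance* [17] and by the *superdistribution* [19]; see also [9] for sharp tail comparisons. For a random vector $\mathbf X=(X_1,\dots,X_n)$, Grechuk et al. [10] introduced *buffered CDF (bCDF)* and *reduced CDF (rCDF)*:

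$$\overline F_{\mathbf X}(\mathbf x)=\inf_{\mathbf a\in\mathbb R^n_+}\mathbb E[\mathbf a^\top(\mathbf x-\mathbf X)+1]^+,\qquad \underline F_{\mathbf X}(\mathbf x)=1-\inf_{\mathbf a\in\mathbb R^n_+}\mathbb E\Big[\max_i a_i(X_i-x_i)+1\Big]^+, \tag{1}$$

where $z^+=\max\{0,z\}$. Their main result [10, Propositions 2.3 and 2.5] states that *on an atomless probability space*, bCDF is the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\le \mathbf x]$ and rCDF is the maximal Schur-concave lower bound of $\mathbb P[\mathbf X<\mathbf x]$.

In computations, however, all decisions are functions of one fixed set of scenarios, so the space consists of atoms. Fewer functionals have to be compared along the convex order on such a space in the sense that fewer distributions are available, and the extremal bounds can be tighter than (1). This raises three questions. What are the extremal bounds? On which spaces are they still given by (1)? How much can be lost by using (1) on the other spaces?

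This work answers the first two questions for every probability space. For the third, it finds the exact worst-case error of bCDF on every space. It finds the exact worst-case error of rCDF on every space that is not a finite union of atoms, and on every space of equally likely scenarios. In the latter case, one minus rCDF is within a factor of 2 of the minimal bound in every dimension. For finitely many scenarios of unequal probability and $n\ge2$, the worst-case error of rCDF is bounded but not determined. The results are obtained in a form that covers Borel sets other than orthants.

Maximization over all distributions dominated in convex order, which corresponds to the atomless case, is studied in Bayesian persuasion [6, 7]. On a compact state space, it has no duality gap for upper semicontinuous objectives, and the dual is attained for Lipschitz ones [6]. We need a version for Borel sets and unbounded vectors, and derive it by the capacitability method of [14], used for martingale transport in [2]. Atoms are known to affect representations of risk measures [18] and partitioning inequalities [11], and the condition $p_k\le r_k$ is Kakeya's condition for the subsums of a series to fill an interval [12]. For equally likely scenarios, our problem becomes a packing integer program with at most $d=n+1$ nonzero entries per column. General results on such programs give a factor $O(d)$ [1], or $2d+o(d)$ for a strengthened relaxation [3]. For the programs arising here, we obtain $d+16$.

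The paper has four sections and five appendices. Section 2 finds the extremal bounds and the errors of bCDF and rCDF on an arbitrary space. Section 3 treats equally likely scenarios. Section 4 gives consequences for optimization. Appendices A–E contain the longer proofs.

## 2 The lower and upper bounds on an arbitrary probability space

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, and let $L^{1,n}(\Omega)$ be the set of integrable $n$-dimensional random vectors on it. Vector inequalities are componentwise. An *atom* is an event of positive probability that cannot be split into two events of positive probability. Up to null sets, $\Omega$ is a disjoint union of an atomless part and at most countably many atoms. Let $p_1\ge p_2\ge\dots$ be the probabilities of the atoms, and let

$$r_k=1-p_1-\dots-p_k .$$

The space is called *trivial* if it is a single atom, *finite* if it is a finite union of atoms, and *infinite* otherwise.

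**Definition 1** We write $\mathbf Y\le_{cx}\mathbf X$ if $\mathbb E[g(\mathbf Y)]\le\mathbb E[g(\mathbf X)]$ for all convex $g:\mathbb R^n\to\mathbb R$, and $\nu\le_{cx}\mathbf X$ if this holds for a vector $\mathbf Y$ with distribution $\nu$, defined on any space. A functional $f$ on $L^{1,n}(\Omega)$ is *Schur-convex* if $\mathbf Y\le_{cx}\mathbf X$ implies $f(\mathbf Y)\le f(\mathbf X)$, and *Schur-concave* if $-f$ is Schur-convex.

For a Borel set $A\subseteq\mathbb R^n$, the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\in A]$ on $L^{1,n}(\Omega)$ is

$$U_{\mathbf X}(A)=\sup\{\mathbb P[\mathbf Y\in A]\mid \mathbf Y\in L^{1,n}(\Omega),\ \mathbf Y\le_{cx}\mathbf X\}.$$

With $\mathsf L_{\mathbf x}=\{\mathbf y\mid\mathbf y\le\mathbf x\}$ and $\mathsf H_{\mathbf x}=\{\mathbf y\mid y_i\ge x_i\text{ for some }i\}$, the functions

$$F^U_{\mathbf X}(\mathbf x)=U_{\mathbf X}(\mathsf L_{\mathbf x}),\qquad F^L_{\mathbf X}(\mathbf x)=1-U_{\mathbf X}(\mathsf H_{\mathbf x})$$

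are the minimal Schur-convex upper bound of $\mathbb P[\mathbf X\le\mathbf x]$ and the maximal Schur-concave lower bound of $\mathbb P[\mathbf X<\mathbf x]$.

**Definition 2** For $A\subseteq\mathbb R^n$, let $\mathcal G(A)$ be the set of convex Borel functions $g:\mathbb R^n\to[0,\infty]$ with $g\ge1$ on $A$. The *buffered probability* of $A$ is

$$\overline P_{\mathbf X}(A)=\inf_{g\in\mathcal G(A)}\mathbb E[g(\mathbf X)].$$

Like (1), and unlike $U_{\mathbf X}$, buffered probability depends only on the distribution of $\mathbf X$.

**Proposition 2.1** *For any $\mathbf X\in L^{1,n}(\Omega)$ and any Borel set $A$, the infimum in Definition 2 is attained, and*

$$\overline P_{\mathbf X}(A)=\sup_{\nu\le_{cx}\mathbf X}\nu(A). \tag{2}$$

**Proof** See Appendix A.

Let $A=C_1\cup\dots\cup C_m$ with convex Borel sets $C_i$. Let $Q$ be the set of vectors $(\mathbb E[W_1],\dots,\mathbb E[W_m])$, where the r.v.'s $W_i$ satisfy

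$$W_i\ge0,\qquad\sum_{i=1}^mW_i\le1,\qquad \frac{\mathbb E[\mathbf XW_i]}{\mathbb E[W_i]}\in C_i\ \text{ whenever }\mathbb E[W_i]>0. \tag{3}$$

Let $R$ be the set of vectors $(\mathbb P[E_1],\dots,\mathbb P[E_m])$, where $E_1,\dots,E_m\in\mathcal F$ are disjoint. Scaling the $W_i$ shows that $\mathbf q\in Q$ and $0\le\mathbf q'\le\mathbf q$ imply $\mathbf q'\in Q$.

**Proposition 2.2** *On any probability space,*

$$\overline P_{\mathbf X}(A)=\sup_{\mathbf q\in Q}\sum_{i=1}^mq_i,\qquad U_{\mathbf X}(A)=\sup_{\mathbf q\in Q\cap R}\sum_{i=1}^mq_i. \tag{4}$$

*Also, $\overline P_{\mathbf X}(\mathsf L_{\mathbf x})=\overline F_{\mathbf X}(\mathbf x)$, $\overline P_{\mathbf X}(\mathsf H_{\mathbf x})=1-\underline F_{\mathbf X}(\mathbf x)$, and*

$$F^U_{\mathbf X}(\mathbf x)=\sup\{\mathbb P[E]\mid E\in\mathcal F,\ \mathbb P[E]\le\overline F_{\mathbf X}(\mathbf x)\}. \tag{5}$$

**Proof** See Appendix B.

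The choice $C_i=\{\mathbf y\mid y_i\ge x_i\}$, $i=1,\dots,n$, in (4) gives $F^L_{\mathbf X}(\mathbf x)$.

**Definition 3** Let

$$\Delta_m=\sup_k\big[\min\{1,mp_k\}-r_k\big]^+,\quad m=1,2,\dots,\qquad \Delta_\infty=\sum_kp_k,$$

where all these numbers are zero if there are no atoms.

Note that $\Delta_m$ increases to $\Delta_\infty$ as $m\to\infty$. The next proposition is the main result. Its suprema are over $\mathbf X\in L^{1,n}(\Omega)$ and $\mathbf x\in\mathbb R^n$.

**Proposition 2.3** *Let $(\Omega,\mathcal F,\mathbb P)$ be any probability space and let $n\ge1$.*

*(a) For any $\mathbf X\in L^{1,n}(\Omega)$ and any Borel set $A$,*

$$0\le\overline P_{\mathbf X}(A)-U_{\mathbf X}(A)\le\Delta_\infty .$$

*If $A$ is a union of $m$ convex Borel sets, then $\Delta_\infty$ can be replaced by $\Delta_m$. In particular,*

$$0\le\overline F_{\mathbf X}(\mathbf x)-F^U_{\mathbf X}(\mathbf x)\le\Delta_1,\qquad 0\le F^L_{\mathbf X}(\mathbf x)-\underline F_{\mathbf X}(\mathbf x)\le\Delta_n .$$

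*(b) If the space is nontrivial, then $\sup\big(\overline F_{\mathbf X}(\mathbf x)-F^U_{\mathbf X}(\mathbf x)\big)=\Delta_1$ and $\sup\big(F^L_{\mathbf X}(\mathbf x)-\underline F_{\mathbf X}(\mathbf x)\big)\ge\Delta_1$.*

*(c) If the space is infinite, then $\sup\big(F^L_{\mathbf X}(\mathbf x)-\underline F_{\mathbf X}(\mathbf x)\big)=\Delta_n$. If, in addition, $n\ge3$, then the supremum of $\overline P_{\mathbf X}(A)-U_{\mathbf X}(A)$ over $\mathbf X$ and all $m$-point sets $A$ is $\Delta_m$, and over $\mathbf X$ and all finite sets $A$ it is $\Delta_\infty$.*

**Proof** See Appendix C.

On an atomless space, part (a) contains [10, Propositions 2.3 and 2.5] and extends them to all Borel sets. The exact range of validity of those two propositions now follows.

**Proposition 2.4** *Let the space be nontrivial and let $n\ge1$ be fixed.*

*(a) $\overline F_{\mathbf X}=F^U_{\mathbf X}$ for all $\mathbf X\in L^{1,n}(\Omega)$ if and only if $p_k\le r_k$ for all $k$.*

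*(b) $\underline F_{\mathbf X}=F^L_{\mathbf X}$ for all $\mathbf X\in L^{1,n}(\Omega)$ if and only if $np_k\le r_k$ for all $k$.*

*(c) For $n\ge3$, $\overline P_{\mathbf X}(A)=U_{\mathbf X}(A)$ for all $\mathbf X\in L^{1,n}(\Omega)$ and all Borel sets $A$ if and only if the space is atomless.*

**Proof** Since $r_k<1$, we have $\Delta_m=0$ if and only if $mp_k\le r_k$ for all $k$. For an infinite space, the claims follow from Proposition 2.3. For a finite space, the last atom has $r_k=0$, so all three conditions fail and $\Delta_1>0$. By Proposition 2.3(b), all three identities fail as well. ∎

**Remark** The conclusions of [10] can hold on a purely atomic space. If $p_k=n^{k-1}/(n+1)^k$ for all $k\ge1$, then $r_k=np_k$. On this space, bCDF is extremal in every dimension, whereas rCDF is extremal in dimensions $1,\dots,n$ and in no higher one.

For illustration, let $\mathbf X$ equal $(-1,-1)$ and $(1,1)$ on two atoms of probabilities $1/3$ and $2/3$, so that $\overline F_{\mathbf X}(\mathbf 0)=2/3$. This example is used at the end of [10, Sect. 2], with the value $F^U_{\mathbf X}(\mathbf 0)=1/3$, to show that bCDF need not be minimal. Formula (5) gives $2/3$ instead. Indeed, the vector equal to $(1,1)$ on the first atom and to $(0,0)$ on the second is dominated by $\mathbf X$. Minimality does fail at $\mathbf x=(-1/3,-1/3)$, where $\overline F_{\mathbf X}(\mathbf x)=1/2$ and $F^U_{\mathbf X}(\mathbf x)=1/3$.

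## 3 The lower and upper bounds for equally likely scenarios

Let $\Omega=\{1,\dots,N\}$, where every scenario has probability $1/N$. Then (5) becomes

$$F^U_{\mathbf X}(\mathbf x)=\frac{\lfloor N\overline F_{\mathbf X}(\mathbf x)\rfloor}{N}.$$

For rCDF, $\Delta_n=\min\{1,n/N\}$ gives no information when $n\ge N$, and little information when $1-\underline F_{\mathbf X}(\mathbf x)$ is below $n/N$, as it may be for rare failures. The next result covers both cases.

**Proposition 3.1** *Let the $N$ scenarios be equally likely. If $A$ is the complement of an open or closed convex set, then $\overline P_{\mathbf X}(A)\le2U_{\mathbf X}(A)$. In particular,*

$$1-F^L_{\mathbf X}(\mathbf x)\le1-\underline F_{\mathbf X}(\mathbf x)\le2\big(1-F^L_{\mathbf X}(\mathbf x)\big), \tag{6}$$

*and the factor 2 cannot be lowered for any $n\ge1$ and $N\ge2$. Moreover, for all $n$ and $N$,*

$$\sup_{\mathbf X,\mathbf x}\big(F^L_{\mathbf X}(\mathbf x)-\underline F_{\mathbf X}(\mathbf x)\big)=\frac{\min\{n,\lfloor N/2\rfloor\}}{N}. \tag{7}$$

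**Proof** See Appendix D.

**Remark** No dimension-free factor exists on an infinite purely atomic space. There $\Delta_n\to1$, and Proposition 2.3(c) applies.

Without the convexity assumption, the best factor grows with the dimension as $n+O(1)$.

**Proposition 3.2** *Let the $N$ scenarios be equally likely. For any $\mathbf X\in L^{1,n}(\Omega)$ and any Borel set $A$,*

$$\overline P_{\mathbf X}(A)\le(n+17)\,U_{\mathbf X}(A).$$

*For $N=n+1$, there are $\mathbf X$ and finite sets $A$ for which $\overline P_{\mathbf X}(A)/U_{\mathbf X}(A)$ is arbitrarily close to $n+1$.*

**Proof** See Appendix E.

We do not know the exact factor between $n+1$ and $n+17$.

## 4 Buffered and reduced CDFs in optimization problems

Let $\mathcal X\subseteq L^{1,n}(\Omega)$ be a feasible set and let $\mathbf x$ be fixed. Optimizing (1) is a reliable substitute for optimizing the extremal bounds in the following sense.

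**Proposition 4.1** *On any probability space, every minimizer of $\overline F_{\mathbf X}(\mathbf x)$ over $\mathcal X$ minimizes $F^U_{\mathbf X}(\mathbf x)$ over $\mathcal X$. Every maximizer $\mathbf X^*$ of $\underline F_{\mathbf X}(\mathbf x)$ over $\mathcal X$ satisfies*

$$F^L_{\mathbf X^*}(\mathbf x)\ge F^L_{\mathbf X}(\mathbf x)-\Delta_n,\qquad\mathbf X\in\mathcal X.$$

*For equally likely scenarios, also $1-F^L_{\mathbf X^*}(\mathbf x)\le2(1-F^L_{\mathbf X}(\mathbf x))$ for all $\mathbf X\in\mathcal X$.*

**Proof** By (5), $F^U$ is a nondecreasing function of $\overline F$. The other claims follow from $F^L_{\mathbf X^*}(\mathbf x)\ge\underline F_{\mathbf X^*}(\mathbf x)\ge\underline F_{\mathbf X}(\mathbf x)$, Proposition 2.3(a) and (6). ∎

For example, the case study in [10] has $n=5$ periods and $N=300{,}000$ scenarios. With equal weights, no Schur-concave lower bound on that scenario space exceeds rCDF by more than $1/60{,}000$.

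## Appendix

The proofs use the following known facts.

- **(F1)** If $\nu\le_{cx}\mathbf X$, then on some space there are $\mathbf X'$ distributed as $\mathbf X$ and $\mathbf Y'$ with distribution $\nu$ such that $\mathbb E[\mathbf X'\mid\mathbf Y']=\mathbf Y'$ [20].
- **(F2)** If an integrable finite-dimensional random vector takes values in a convex set, then its mean lies in that set. The set need not be closed, as induction on dimension with a supporting hyperplane shows; see [5, Sect. 10.2]. Applied to epigraphs, this gives Jensen's inequality for convex Borel functions with values in $[0,\infty]$.
- **(F3)** Let $L$ be a real function on a product of two convex sets, affine in each variable. If the first set is compact Hausdorff and $L$ is continuous in the first variable, then $\max\inf L=\inf\max L$, with maxima over the first set [8].
- **(F4)** A sequence bounded in $L^1$ has a subsequence whose arithmetic means converge almost surely [15].
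- **(F5)** Let $c$ be a finite monotone function on the subsets of $\mathbb R^n$ that is continuous along increasing sequences. Suppose $c(K)=\inf\{c(O)\mid O\supseteq K\text{ open}\}$ for compact $K$. Then $c(A)=\sup\{c(K)\mid K\subseteq A\text{ compact}\}$ for every Borel set $A$ [13, Theorem 30.13].

### A. Proof of Proposition 2.1

Write $c(A)=\overline P_{\mathbf X}(A)\le1$, and let $V(A)$ be the right-hand side of (2). For $\nu\le_{cx}\mathbf X$ and $g\in\mathcal G(A)$, (F1) and (F2) yield $\nu(A)\le\mathbb E[g(\mathbf Y')]\le\mathbb E[g(\mathbf X)]$. Hence $V\le c$ on Borel sets.

*Compact sets.* Let $K$ be nonempty and compact. Let $\mathcal M$ be the weakly compact set of nonnegative measures on $K$ of mass at most 1, and let $\mathcal G_0$ be the cone of nonnegative convex Lipschitz functions on $\mathbb R^n$. Apply (F3) on $\mathcal M\times\mathcal G_0$ to

$$L(\rho,g)=\int(1-g)\,d\rho+\mathbb E[g(\mathbf X)].$$

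The infimum over $g$ equals $\rho(K)$ if $\int g\,d\rho\le\mathbb E[g(\mathbf X)]$ for all $g\in\mathcal G_0$, and $-\infty$ otherwise. The maximum over $\rho$ equals $\mathbb E[\tilde g(\mathbf X)]$, where $\tilde g=g+[1-\min_Kg]^+\in\mathcal G_0\cap\mathcal G(K)$. Consequently, some $\rho\in\mathcal M$ satisfies

$$\rho(K)\ge\gamma:=\inf_{g\in\mathcal G_0\cap\mathcal G(K)}\mathbb E[g(\mathbf X)],\qquad\int g\,d\rho\le\mathbb E[g(\mathbf X)]\quad\text{for all }g\in\mathcal G_0 .$$

For $0<\theta<1$, let $\nu=\theta\rho+(1-\theta\rho(K))\delta_{\mathbf z}$, with $\mathbf z$ chosen so that $\nu$ has mean $\mathbb E[\mathbf X]$. Let $h$ be convex and Lipschitz, and let $\ell\le h$ be affine with $\ell(\mathbf z)=h(\mathbf z)$. Then $h-\ell\in\mathcal G_0$, and

$$\int h\,d\nu=\mathbb E[\ell(\mathbf X)]+\theta\int(h-\ell)\,d\rho\le\mathbb E[h(\mathbf X)].$$

Every finite convex function is an increasing limit of Lipschitz convex ones, so $\nu\le_{cx}\mathbf X$. Letting $\theta\to1$ gives $V(K)\ge\gamma\ge c(K)$. Thus $V(K)=c(K)=\gamma$.

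If $g\in\mathcal G_0\cap\mathcal G(K)$ and $\epsilon>0$, then $(1+\epsilon)g\ge1$ on a neighborhood of $K$. Hence $c$ satisfies the condition on compact sets in (F5).

*Increasing sequences.* Let $A_j\uparrow A$, and choose $g_j\in\mathcal G(A_j)$ with $\mathbb E[g_j(\mathbf X)]\le c(A_j)+1/j$. By (F4), the arithmetic means $h_l$ of some subsequence are such that $h_l(\mathbf X)$ converges almost surely. The pointwise upper limit $g=\limsup_lh_l$ is convex, Borel and nonnegative. It is at least 1 on $A$, because each point of $A$ lies in all but finitely many $A_j$. By Fatou's lemma,

$$c(A)\le\mathbb E[g(\mathbf X)]\le\lim_jc(A_j)\le c(A).$$

The choice $A_j=A$ proves attainment. Finally, (F5) gives $c(A)=\sup_Kc(K)=\sup_KV(K)\le V(A)$ for Borel $A$. ∎

### B. Proof of Proposition 2.2

Let $\nu\le_{cx}\mathbf X$, and take $(\mathbf X',\mathbf Y')$ from (F1). Put $D_i=C_i\setminus\bigcup_{j<i}C_j$ and $W_i=\phi_i(\mathbf X)$, where $\phi_i(\mathbf X')$ is the conditional probability of $\{\mathbf Y'\in D_i\}$ given $\mathbf X'$. Then

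$$\mathbb E[W_i]=\nu(D_i),\qquad\mathbb E[\mathbf XW_i]=\mathbb E[\mathbf X'I_{\{\mathbf Y'\in D_i\}}]=\int_{D_i}\mathbf y\,d\nu .$$

By (F2), conditions (3) hold, so $(\nu(D_i))_i\in Q$. If $\nu$ is the distribution of a vector on $\Omega$, then $(\nu(D_i))_i\in R$ as well. This proves "$\le$" in both parts of (4).

Conversely, let $W_1,\dots,W_m$ satisfy (3). Put $W_0=1-\sum_{i\ge1}W_i$, $q_i=\mathbb E[W_i]$ and $\mathbf y_i=\mathbb E[\mathbf XW_i]/q_i$, omitting the indices with $q_i=0$. For convex $g$, Jensen's inequality gives

$$\sum_{i\ge0}q_ig(\mathbf y_i)\le\sum_{i\ge0}\mathbb E[g(\mathbf X)W_i]=\mathbb E[g(\mathbf X)].$$

Thus $\nu=\sum_{i\ge0}q_i\delta_{\mathbf y_i}\le_{cx}\mathbf X$ and $\nu(A)\ge\sum_{i\ge1}q_i$. If $q_i=\mathbb P[E_i]$ for disjoint events $E_1,\dots,E_m$, then $\nu$ is the distribution of the vector equal to $\mathbf y_i$ on $E_i$ and to $\mathbf y_0$ elsewhere. This proves (4).

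The remaining identities for $\overline P_{\mathbf X}$ are the dual characterizations of [10]. They follow from (4) and (F3), applied on the weak\* compact set $\{W_i\ge0,\ \sum_iW_i\le1\}$ with multipliers $\mathbf a\in\mathbb R^n_+$ to

$$\mathbb E\big[W_1(1+\mathbf a^\top(\mathbf x-\mathbf X))\big]\qquad\text{and}\qquad\sum_{i=1}^n\mathbb E\big[W_i(1+a_i(X_i-x_i))\big],$$

respectively. In the first case the maximum over $W_1$ is attained, so $Q=[0,\overline F_{\mathbf X}(\mathbf x)]$, and (5) follows from (4). ∎

### C. Proof of Proposition 2.3

*Part (a).* The inequality $U_{\mathbf X}\le\overline P_{\mathbf X}$ follows from (2). Given $\nu\le_{cx}\mathbf X$, let $\mathbf Y$ equal $\mathbb E[\mathbf X]$ on the atoms and have conditional distribution $\nu$ on the atomless part. Its distribution is a mixture of two distributions dominated by $\mathbf X$, so $\mathbf Y\le_{cx}\mathbf X$. Also, $\mathbb P[\mathbf Y\in A]\ge(1-\Delta_\infty)\nu(A)\ge\nu(A)-\Delta_\infty$. This proves the first bound.

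Now let $A$ be a union of $m$ convex Borel sets, and let $\mathbf q\in Q$. Regard $q_1,\dots,q_m$ as the capacities of $m$ bins, whose sum is at most 1. Go through the atoms in the order $k=1,2,\dots$. Put each atom into any bin that still has room for it, and reject it if there is none. Then distribute the atomless part among the bins until it is exhausted or all bins are full. This produces disjoint events with $\mathbb P[E_i]\le q_i$, so $(\mathbb P[E_i])_i\in Q\cap R$.

By (4), it suffices to show that the unused capacity $u=\sum_i(q_i-\mathbb P[E_i])$ is at most $\Delta_m$. Suppose $u>0$. Then the whole atomless part has been used, and some atom has been rejected, since otherwise mass 1 would have been placed. When atom $k$ is rejected, the total free capacity is at most $\min\{1,mp_k\}$. In particular, $p_k\ge u/m$, so only finitely many atoms are rejected. Let $k$ be the last of them. All the remaining mass $r_k$ is placed afterwards, and therefore

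$$u\le\min\{1,mp_k\}-r_k\le\Delta_m .$$

The sharpness statements rest on one construction.

**Proposition C.1** *Let $B_1,\dots,B_m$ be disjoint events with $0<\mathbb P[B_i]\le q<1/m$. In each of the following cases, there are $\mathbf X\in L^{1,n}(\Omega)$ and a set $A$ of the indicated type such that*

$$\overline P_{\mathbf X}(A)=mq,\qquad U_{\mathbf X}(A)=\sup\Big\{\sum_{i=1}^m\mathbb P[E_i]\ \Big|\ E_i\text{ disjoint},\ \mathbb P[E_i]\le q\Big\}:$$

*(i) $n\ge m$ and $A=\mathsf H_{\mathbf x}$; (ii) $m=1$ and $A=\mathsf L_{\mathbf x}$; (iii) $n\ge3$ and $A$ has $m$ points.*

**Proof** By (4), it suffices to arrange that $Q=[0,q]^m$, apart from coordinates that vanish on $Q$. Let $\beta_i=\mathbb P[B_i]$, let $B_0$ be the complement of $\bigcup_iB_i$, and put

$$W_i^*=I_{B_i}+\frac{q-\beta_i}{\mathbb P[B_0]}I_{B_0},\qquad i=1,\dots,m .$$

Then $W_i^*\ge0$ and $\mathbb E[W_i^*]=q$. Also, $\sum_iW_i^*\le1$ because $mq<1$.

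(i) Take $X_i=I_{B_i}$ and $x_i=\beta_i/q$ for $i\le m$, and $X_i=0$ and $x_i=1$ for $i>m$. Conditions (3) force $\mathbb E[W_i]=0$ for $i>m$. For $i\le m$, they give $(\beta_i/q)\mathbb E[W_i]\le\mathbb E[I_{B_i}W_i]\le\beta_i$, i.e., $\mathbb E[W_i]\le q$. The r.v.'s $W_i^*$ satisfy (3) and attain all these bounds.

(ii) Take $\mathbf X=(-I_{B_1},0,\dots,0)$ and $\mathbf x=(-\beta_1/q,0,\dots,0)$, and argue as in (i).

(iii) Let $\mathbf t_i=(1,i,i^2,0,\dots,0)$, $\mathbf X=\sum_i\mathbf t_iI_{B_i}$ and $C_i=\{(\beta_i/q)\mathbf t_i\}$. The r.v.'s $W_i^*$ satisfy (3). For any $W_i$ satisfying (3),

$$\sum_j\mathbb E[I_{B_j}W_i]\,\mathbf t_j=\frac{\beta_i}{q}\,\mathbb E[W_i]\,\mathbf t_i .$$

The linear form $i^2y_1-2iy_2+y_3$ equals $(i-j)^2$ at $\mathbf t_j$. Applying it shows that $\mathbb E[I_{B_j}W_i]=0$ for $j\ne i$. The first coordinate then yields $\mathbb E[W_i]\le q$. ∎

*Part (c).* An infinite space contains any finite number of disjoint events of arbitrarily small positive probability. Hence Proposition C.1 applies for every $m$, every $k$ and every positive $q<\min\{p_k,1/m\}$. An event of probability at most $q$ meets the first $k$ atoms in a null set, so $U_{\mathbf X}(A)\le r_k$. The error is thus at least $mq-r_k$, which can be made arbitrarily close to $\min\{1,mp_k\}-r_k$. Use case (i) with $m=n$, and case (iii). The claim on finite sets follows from $\Delta_m\uparrow\Delta_\infty$.

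*Part (b).* Fix $k$ with $p_k>r_k$, and use cases (i) and (ii) with $m=1$.

If $r_k>0$, let $B_1$ be the complement of the first $k$ atoms and let $q\uparrow p_k$. As above, the error is at least $q-r_k$.

If $r_k=0$, the space consists of $k\ge2$ atoms. Let $B_1$ be the last atom and let $q\uparrow1$. Every event of probability less than 1 has probability at most $1-p_k$, so the error is at least $q-1+p_k$.

In both cases, the lower bound tends to $p_k-r_k$. ∎

### D. Proof of Proposition 3.1

Let $\mathbf e_\omega$, $\omega\in\Omega$, be the unit vectors of $\mathbb R^N$, and let $\mathbf 1$ be their sum. Let $\Lambda$ be the set of probability vectors $\lambda\in\mathbb R^N$ whose *barycenter* $\sum_\omega\lambda(\omega)\mathbf X(\omega)$ lies in $A$. A *packing* is a finite family of vectors $\lambda_j\in\Lambda$ with weights $w_j\ge0$ such that $\sum_jw_j\lambda_j\le\mathbf 1$. Its *size* is $\sum_jw_j\le N$. Let $\tau^*$ be the supremum of the sizes of all packings, and let $\tau$ be the largest size of a packing with integer weights.

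**Proposition D.1** *For any Borel set $A$, $N\overline P_{\mathbf X}(A)=\tau^*$ and $NU_{\mathbf X}(A)=\tau$.*

**Proof** Given a packing, apply (4) to the barycenters of the $\lambda_j$, with $W_j=w_j\lambda_j$. Then $\mathbb E[W_j]=w_j/N$, and $(w_j/N)_j\in R$ if the weights are integers. This gives "$\ge$" in both identities.

Conversely, let $\nu\le_{cx}\mathbf X$, and take $(\mathbf X',\mathbf Y')$ from (F1). Given this pair, choose a scenario $\omega'$ uniformly among those with $\mathbf X(\omega')=\mathbf X'$. Then $\omega'$ is uniform on $\Omega$. Its conditional distribution $\lambda_{\mathbf y}$ given $\mathbf Y'=\mathbf y$ has barycenter $\mathbf y$ for $\nu$-almost all $\mathbf y$, and

$$N\int_A\lambda_{\mathbf y}\,\nu(d\mathbf y)\le\mathbf 1 .$$

If $\nu(A)>0$, then by (F2) the integral is $\nu(A)$ times a finite convex combination of elements of $\Lambda$. Hence $N\nu(A)\le\tau^*$. If $\nu$ is the distribution of a vector on $\Omega$, the displayed inequality is itself a packing with integer weights $N\nu(\{\mathbf y\})$, so $N\nu(A)\le\tau$. ∎

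Now let $A$ be the complement of an open or closed convex set. By separation, $A$ is a union of closed half-spaces. We show that $\tau^*\le2\tau$.

*Reduction to a graph.* Let $B=\{\omega\mid\mathbf X(\omega)\in A\}$ and $G=\Omega\setminus B$. Each $\lambda\in\Lambda$ lies in the polytope of probability vectors with barycenter in some closed half-space $H\subseteq A$. The vertices of this polytope have the form $\mathbf e_b$ or $s\mathbf e_b+(1-s)\mathbf e_v$, where $\mathbf X(b)\in H$, $\mathbf X(v)\notin H$ and $0<s<1$. If $v\in B$, the latter vector is a convex combination of $\mathbf e_b,\mathbf e_v\in\Lambda$.

Thus any packing can be rewritten, with the same size, so that it uses only such vertices, with $b\in B$ and $v\in G$. Join $b$ and $v$ by an edge if this pair occurs. Let $s_{bv}$ be the smallest $s$ occurring for the pair, and put

$$c_{bv}=\frac{s_{bv}}{1-s_{bv}},\qquad\lambda_{bv}=s_{bv}\mathbf e_b+(1-s_{bv})\mathbf e_v\in\Lambda .$$

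Since $H$ is convex and contains $\mathbf X(b)$,

$$s_{bv}\le\tfrac12\quad\Longrightarrow\quad\tfrac12(\mathbf e_b+\mathbf e_v)\in\Lambda. \tag{8}$$

Let $z_{bv}$ be the total contribution to coordinate $v$ of the weighted vectors of the pair $(b,v)$. Their contribution to coordinate $b$ is at least $c_{bv}z_{bv}$. Hence

$$z\ge0,\qquad\sum_bz_{bv}\le1\quad(v\in G),\qquad\sum_vc_{bv}z_{bv}\le1\quad(b\in B). \tag{9}$$

The size of the packing is the sum of the coordinates of $\sum_jw_j\lambda_j$, so it is at most $\Phi=|B|+\sum_{b,v}z_{bv}$.

We prove the following by induction on $|B|$. For any subgraph, with its two vertex classes again denoted by $B$ and $G$, and any $z$ on it satisfying (9), there is an integer packing of size at least $\Phi/2$ supported on $B\cup G$. The case $B=\emptyset$ is trivial.

*Choice of a scenario.* We count the edges of a basic solution, as in [16]. Replace $z$ by a vertex of the polytope (9) that maximizes $\sum z_{bv}$, and delete the edges with $z_{bv}=0$. Call $v\in G$ *private* if it has degree 1 and *shared* if it has degree at least 2. Let $n_1$ and $n_2$ be the numbers of private and shared scenarios, and let $l\ge2n_2$ be the number of edges at shared ones.

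At a vertex, the number of positive variables is at most the number of tight constraints other than $z\ge0$. Therefore $n_1+l\le|B|+n_1+n_2$, which gives $l\le2|B|$. So some $b\in B$ has at most two shared neighbors. Fix it, and let $D$ and $T\subseteq D$ be its sets of neighbors and of private neighbors.

For $S\subseteq D$, write $z(S)=\sum_{v\in S}z_{bv}$, and say that $S$ *fits* if $\sum_{v\in S}s_{bv}\le1$. Let $\kappa(S)$ be the largest cardinality of a fitting subset of $S$. Then

$$z(S)\le\kappa(S)+1,\qquad\text{and}\qquad z(S)\le1\ \text{ if }s_{bv}>\tfrac12\text{ for all }v\in S. \tag{10}$$

Indeed, suppose $z(S)>\kappa(S)+1$. Since $z_{bv}\le1$, the sum $\sum_{v\in S}c_{bv}z_{bv}$ is at least the sum of the $\kappa(S)+1$ smallest numbers $c_{bv}$, $v\in S$. As $c_{bv}\ge s_{bv}$, this exceeds 1, contrary to (9). The second bound holds because $s_{bv}>1/2$ implies $c_{bv}>1$.

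*Induction step.* We select an integer packing supported on $\{b\}\cup S$ for some $S\subseteq D$, and delete $b$ and $S$ from the graph. The edges at the shared neighbors of $b$ carry total $z$-value at most 2. So $\Phi$ always drops by at most $3+z(T)$, and it drops by exactly $1+z(D)$ if $S\subseteq T$. It suffices to make the drop at most twice the selected size. Put $\kappa=\kappa(D)$.

1. If $s_{bv}>1/2$ for all $v\in D$, select $\mathbf e_b$, with $S=\emptyset$. By (10), the drop is at most 2.
2. If $\kappa\le2$ and $s_{bv}\le1/2$ for some $v\in D$, choose such a $v$, private if possible. By (8), we can select two copies of $\frac12(\mathbf e_b+\mathbf e_v)$, with $S=\{v\}$. If $v$ is private, the drop is $1+z(D)\le4$. Otherwise $z(T)\le1$ by (10), and the drop is again at most 4.
3. If $\kappa\ge3$, choose a fitting set $S$ of cardinality $\kappa$, inside $T$ if possible, and select $\lambda_{bv}$ for $v\in S$. If $S\subseteq T$, the drop is at most $\kappa+2$. Otherwise $\kappa(T)\le\kappa-1$, so $z(T)\le\kappa$, and the drop is at most $\kappa+3\le2\kappa$.

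The packing given by the induction hypothesis for the remaining graph is supported on other scenarios, so the two packings can be combined. This proves $\tau^*\le2\tau$ and (6).

*Proof of (7) and of sharpness.* Since $\tau$ is an integer, $\tau^*-\tau\le\min\{\tau,N-\tau\}\le\lfloor N/2\rfloor$. Together with $\Delta_n\le n/N$, this gives "$\le$" in (7).

For $N\ge2$, apply Proposition C.1(i) with $m=\min\{n,\lfloor N/2\rfloor\}$, $B_i=\{i\}$ and $1/N\le q<2/N$. Then $U_{\mathbf X}(\mathsf H_{\mathbf x})=m/N$ and $\overline P_{\mathbf X}(\mathsf H_{\mathbf x})=mq$. Letting $q\uparrow2/N$ proves equality in (7) and shows that the factor 2 cannot be lowered. ∎

### E. Proof of Proposition 3.2

The probability vectors with a given barycenter form a polytope whose vertices have at most $n+1$ nonzero entries. Hence any packing can be rewritten, with the same size, so that it uses only such vectors. By Proposition D.1, the upper bound is the case $d=n+1$ of the following statement.

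**Proposition E.1** *Let $\lambda_1,\dots,\lambda_J\in\mathbb R^N$ be probability vectors with at most $d$ nonzero entries each, and let $w_j\ge0$ satisfy $\sum_jw_j\lambda_j\le\mathbf 1$. Let $\tau$ be the largest number of these vectors, repetitions allowed, whose sum is at most $\mathbf 1$. Then $\sum_jw_j\le(d+16)\tau$.*

**Proof** By repeating vectors, we may assume that $w_j\le1$. Let $h_j$ be the largest entry of $\lambda_j$, attained at coordinate $v_j$. Let $\lambda_j'=\lambda_j-h_j\mathbf e_{v_j}$, so that the entries of $\lambda'_j$ sum to $1-h_j$. It suffices to prove

$$\sum_jw_jh_j^2\le d\tau,\qquad\sum_jw_j(1-h_j^2)\le16\tau. \tag{11}$$

*The first inequality.* Consider the polytope of vectors $u\ge0$ such that, for every $v$,

$$\text{(I)}\quad\sum_{j:\,v_j=v}u_j\le1,\qquad\qquad\text{(II)}\quad\sum_ju_j\lambda_j'(v)\le1 .$$

It contains the point $(w_jh_j)_j$. So it has a vertex $u$ with $\sum_ju_jh_j\ge\sum_jw_jh_j^2$. Let $l$ be the number of tight constraints (II) at $u$. Summing them gives $l\le\sum_ju_j(1-h_j)$.

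Let $M=\{j\mid0<u_j<1\}$, and group the elements of $M$ by the value of $v_j$. Let $\alpha$ be the number of groups whose constraint (I) is tight, and let $\beta$ be the number of other groups. A tight group has at least two elements, so $|M|\ge2\alpha+\beta$. Since $u$ is a vertex, the columns indexed by $M$ are linearly independent on the tight constraints, so $|M|\le\alpha+l$. Hence $\sum_{j\in M}u_j\le\alpha+\beta\le l$, and $S=\{j\mid u_j=1\}$ satisfies

$$|S|\ge\sum_ju_j-l\ge\sum_ju_jh_j\ge\sum_jw_jh_j^2 .$$

Moreover, the coordinates $v_j$, $j\in S$, are distinct, and $\sum_{j\in S}\lambda_j'\le\mathbf 1$.

For any nonempty $S'\subseteq S$,

$$\sum_{j\in S'}\sum_{i\in S'}\lambda_i'(v_j)\le\sum_{i\in S'}(1-h_i).$$

Therefore some $j\in S'$ satisfies $\sum_{i\in S'}\lambda_i'(v_j)\le1-h_j$. Starting with $S'=S$, select such a $j$, remove from $S'$ all $i$ with $\lambda_j(v_i)>0$, and repeat. Each step removes $j$ and at most $d-1$ other indices, so at least $|S|/d$ indices are selected.

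If $j$ is selected, then the vectors selected earlier vanish at $v_j$, and those selected later contribute at most $1-h_j$ there. At every other coordinate, only the vectors $\lambda_i'$ contribute. Hence the selected vectors sum to at most $\mathbf 1$, and $|S|\le d\tau$.

*The second inequality.* We use random sampling followed by the removal of large entries, as in [1, 4]. Let $\xi_j\in\{0,1\}$ be independent r.v.'s with means $\pi_j=w_j(1-h_j^2)/8$, and put $\ell_v=\sum_j\pi_j\lambda_j(v)\le1/8$. For $j$ and $v$ with $t=\lambda_j(v)>0$, define

$$Z_{jv}=\sum_{i\ne j:\ \lambda_i(v)\le t}\xi_i\lambda_i(v).$$

Keep $j$ if $\xi_j=1$ and $Z_{jv}\le1-\lambda_j(v)$ for all such $v$. The kept vectors sum to at most $\mathbf 1$. To see this at coordinate $v$, use the condition for a kept vector with the largest entry there.

The r.v. $Z_{jv}$ is independent of $\xi_j$, has mean at most $\ell_v$, and has variance at most $t\ell_v$. We claim that

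$$(1-t^2)\,\mathbb P[Z_{jv}>1-t]\le4t\ell_v .$$

For $t\ge1/3$, this follows from Markov's inequality and $1+t\le4t$. For $t<1/3$, it follows from Chebyshev's inequality and $1-t-\ell_v>1/2$.

Since $h_j\ge t$, we have $\pi_j\le w_j(1-t^2)/8$. Consequently, the expected number of indices that are sampled but not kept is at most

$$\sum_v\sum_j\tfrac12w_j\lambda_j(v)\ell_v\le\tfrac12\sum_v\ell_v=\tfrac12\sum_j\pi_j .$$

Thus $\tau\ge\frac12\sum_j\pi_j$, which is the second inequality in (11). ∎

It remains to give the example, which is modeled on the large-gap instances in [1]. Let $N=n+1$, and let $\mathbf X(1),\dots,\mathbf X(N)$ be affinely independent. For $0<\eta<1/(2N)$, put $\eta_j=\eta^{N+1-j}$ and

$$\lambda_j=\big(1-(j-1)\eta_j\big)\mathbf e_j+\eta_j\sum_{i<j}\mathbf e_i,\qquad j=1,\dots,N .$$

Let $A$ consist of the barycenters of these vectors. By affine independence, $\Lambda=\{\lambda_1,\dots,\lambda_N\}$.

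We have $2\lambda_j(j)>1$. For $i<j$, also $\lambda_i(i)+\lambda_j(i)>1$, because $\eta_j\ge\eta_i/\eta>(i-1)\eta_i$. Hence $\tau=1$. On the other hand, $\sum_j\lambda_j\le(1+N\eta)\mathbf 1$, so $N/(1+N\eta)\le\tau^*\le N$. By Proposition D.1, $\overline P_{\mathbf X}(A)/U_{\mathbf X}(A)\to n+1$ as $\eta\to0$. ∎
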